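\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\sR}{{}^*\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\const}{\mathrm{const}}

\title[Optimal arcs for commuting switched systems]
{A horizon-independent bound on the number of optimal arcs\\
for commuting switched systems with real spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider switched linear systems with relaxed controls and any number of
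commuting modes with real spectra. The running cost is continuous,
non-negative and independent of the control, the state constraint is closed,
and both are definable in the real exponential field (for instance,
semialgebraic). We prove that, whenever the value is finite, some optimal
control consists of at most $N$ analytic arcs. The bound $N$ is not explicit,
but it does not depend on the matrices, on the initial state or on the
horizon, which may be infinite. No convexity or genericity is assumed.
Examples show that the result fails without commutativity, without real
spectra, and for costs depending on the control.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to understand when commuting modes force an
optimal control to follow a pattern of bounded length. Della Rossa and Freddi
\cite{DF} gave conditions under which a pattern shared by the optimal controls
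on the horizons $[0,T]$ survives as $T\to\infty$; see also \cite{DFL}. To
transfer a switching structure in this way, one must first know that its
number of pieces stays bounded. For
\[
\min\ \frac12\int_0^T|x|^2\,dt,\qquad x'=uA_1x+(1-u)A_2x,\quad u\in[0,1],
\]
they obtain at most one switch when $A_1,A_2$ commute and satisfy a sign
condition which excludes singular arcs \cite[Section 8.1]{DF}. What remains
with no sign condition, any number of modes, and a state constraint?

We show that, for real spectra, there is always an optimal control with a
bounded number of arcs, provided the value is finite. For the unconstrained
quadratic cost, the bound depends only on the dimension and on the number of
modes. More generally, we allow any closed constraint and any continuous
non-negative cost $\ell(t,x)$ definable in the real exponential field. This
complements the theorem of \cite{DF}, which permits complex eigenvalues and
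has a sharper conclusion.

The classical model for such a statement is the bound on the number of
switches in linear time-optimal control with real eigenvalues; see \cite{DOM}
for the complex case. For switched systems, bounds have been deduced from
commutation relations in problems with terminal cost \cite{ML,Lib}. A running
cost, once adjoined as a state, destroys those relations. Finiteness theorems
on bounded intervals are known for planar analytic time-optimal problems
\cite{Sus} and for separated continuous linear programs \cite{Pul}, while for
generic single-input systems one can bound the order of accumulation of the
switching times \cite{BS}. Our problem reduces to minimizing an integral over
monotone paths, whose planar case also occurs in continuous dynamic time
warping \cite{BNW}. None of these results covers non-convex costs with three or
more modes.

The proof rests on a simple observation. If all modes are used again and
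again, then every non-oscillating curve which stays near the path of
cumulative mode usages is increasing, and is therefore admissible. This
provides enough competitors to force the path onto local minimizers of the
running cost. The main difficulty is that different modes may be used on
unrelated scales, so that a non-oscillating tube around the path has to be
constructed.

Several tools are borrowed. The construction of the tube adapts that of rapidly
growing Hardy field germs \cite{Sjo,Bos}, and starts from a Ramsey normal form
like the one in \cite{BM}. Hardy fields closed under definable functions come
from \cite{DMM}, and Lemma~\ref{lem:ode} is a classical argument \cite{Ros}.
Taking the worst slope on a level set is an idea from \cite{Kur}. The choice
of contact times in Section~\ref{sec:proofs} is an ordering argument of
Bishop--Phelps type, and the appendix follows Khovanskii \cite{Kho}.

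Section~\ref{sec:paths} introduces efficient paths, and
Section~\ref{sec:main} states the results. The tube is built in
Section~\ref{sec:tube} and the competitors in Section~\ref{sec:barriers}. The
proofs are completed in Section~\ref{sec:proofs}, and
Section~\ref{sec:examples} contains an application and the counterexamples.

\medskip
\noindent\textbf{Notation:} Inequalities between vectors, strict or not, hold
in every component. We set $\tau(s)=s_1+\dots+s_M$ and
$\Delta=\{u\in\R^M:u\ge0,\ \tau(u)=1\}$. \emph{Definable} means first-order
definable, with parameters, in $\R_{\exp}=(\R,+,\cdot,<,\exp)$. A
\emph{definable family} consists of the fibers of one definable set. The
structure $\R_{\exp}$ is o-minimal \cite{Wil} and has analytic cell
decomposition \cite{DM}. From \cite{vdD} we use $C^1$ cell decomposition,
definable choice, triangulation and Hardt triviality.

\section{Monotone paths and efficiency}\label{sec:paths}

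A \emph{path} is a map $\gamma$ from an interval into $\R^M$ with
non-decreasing components and $\tau(\gamma(t))=t$. Paths are uniformly
Lipschitz, so Ascoli's theorem applies to them, and $\gamma'\in\Delta$ almost
everywhere. A \emph{pair} $(D,F)$ consists of a closed definable set
$D\subset\R^M$ and a continuous definable function $F:D\to\R$.

\begin{defn}[efficient path]
A path $\gamma$ in $D$ is \emph{efficient} if the following holds on every
compact subinterval $J$ of its domain: any path $\xi:J\to D$ with the same
endpoints as $\gamma|_J$ and with $F\circ\xi\le F\circ\gamma$ satisfies
$F\circ\xi=F\circ\gamma$.
\end{defn}

Let $V_t$ be the set of local minimum values of $F$ on
$D_t=D\cap\{\tau=t\}$. It is countable and definable, hence finite. A compact
interval is \emph{simple} for $\gamma$ if some component of $\gamma$ is
constant on it, or if $F(\gamma(t))\in V_t$ throughout its interior.

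\begin{lemma}\label{lem:count}
Let $\gamma$ be a path in $D$ on a compact interval $J$. If $J$ does not
contain $K$ non-overlapping non-simple intervals, then it is a union of at
most $2K$ simple intervals.
\end{lemma}

\begin{proof}
Subintervals of simple intervals are simple. Conversely, an interval is simple
if all compact subintervals of its interior are, since one of the $M+1$
alternatives occurs infinitely often along an exhaustion. So if no
non-degenerate simple interval started at some $t<\max J$, there would be
infinitely many disjoint non-simple intervals accumulating at $t$. We can
therefore start from $t_0=\min J$ and let $t_{k+1}>t_k$ be maximal with
$[t_k,t_{k+1}]$ simple. The intervals $[t_{2k},t_{2k+2}]$ are non-simple, so
we reach $\max J$ within $2K$ steps.
\end{proof}

\section{Standing assumptions and main results}\label{sec:main}

For $T\in(0,\infty]$ we minimize, over measurable $u:[0,T)\to\Delta$,
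\begin{equation}\label{eq:P}
J_T(u)=\int_0^T\omega(t)\,\ell(t,x(t))\,dt,\qquad
x'=\sum_{i=1}^Mu_iA_ix,\quad x(0)=x_0,\quad x(t)\in X .
\end{equation}
We assume that
\begin{itemize}
\item[(A1)] the matrices $A_1,\dots,A_M\in\R^{d\times d}$ commute and have
real spectra;
\item[(A2)] $X\subset\R^d$ is closed and definable, and
$\ell:[0,\infty)\times\R^d\to[0,\infty)$ is continuous and definable;
\item[(A3)] the weight $\omega$ is locally integrable and positive almost
everywhere.
\end{itemize}
An \emph{arc} of $u$ is an open interval on which every $u_i$ is analytic,
monotone, and either positive or identically zero. A control \emph{has at most
$N$ arcs} if at most $N$ arcs cover $(0,T)$ up to finitely many points.

\begin{theorem}[bounded patterns]\label{thm:main}
Given $M$, $d$ and $X,\ell$ as in \textup{(A2)}, there is $N$ with the
following property. Let $x_0\in\R^d$, $T\in(0,\infty]$, and let \textup{(A1)}
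and \textup{(A3)} hold. If the value of \eqref{eq:P} is finite, then it is
attained. Moreover, for every optimal control there is an optimal control with
at most $N$ arcs and the same running cost $t\mapsto\ell(t,x(t))$.
\end{theorem}

The bound cannot hold for every optimal control, as $\ell\equiv0$ shows.
Theorem~\ref{thm:main} will follow from a statement which involves no
integral.

\begin{theorem}[efficient paths]\label{thm:paths}
For every definable family of pairs $(D,F)$ there is a definable family of
functions which contains $F\circ\gamma$ for each of these pairs and each
efficient path $\gamma$ on a compact interval.
\end{theorem}

\begin{cor}[quadratic cost]\label{cor:quad}
Assume \textup{(A1)}, and let $X=\R^d$, $\ell=|x|^2/2$, $\omega=1$. For every
$x_0$ and $T\in(0,\infty]$ with finite value, some optimal control has at most
$N(d,M)$ arcs. Along each arc, the functions $x^\top A_ix$ coincide for all
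the active modes $i$.
\end{cor}

\section{Long sequences of windows: a non-oscillating tube}\label{sec:tube}

The core of the paper is the following statement.

\begin{prop}\label{prop:key}
For every definable family of pairs there is $K$ such that no efficient path
has $K$ non-overlapping non-simple intervals.
\end{prop}

We suppose that it fails, and reach a contradiction in
Section~\ref{sec:proofs}. We work in an ultrapower $\sR$ of $\R$ along a
non-principal ultrafilter on $\mathbb N$. For internal objects, words such as
compact, smooth and path have their transferred meaning, and standard theorems
are applied by transfer. A number is \emph{finite} if it is bounded in modulus
by a real number, and the constants in $O(\cdot)$ are real. We use
\emph{saturation}: countably many internal conditions can be met together if
any finitely many of them can.

By Ramsey's theorem and saturation, there are an internal pair $(D,F)$ of the
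family, an internal efficient path $\gamma$, and increasing times
$(t_r)_{r\in\Q}$ with two properties. First, $[t_r,t_{r'}]$ is non-simple for
$r<r'$; in particular $\gamma(t_r)<\gamma(t_{r'})$. Second, the sequence
$(\gamma(t_r))$ is \emph{indiscernible}: the truth of a parameter-free formula
of $\R_{\exp}$ in finitely many of its terms depends only on the order of
their indices.

Fix rationals $0<r_0<r_1<\dots<1$. We call the intervals
$[t_{r_k},t_{r_{k+1}}]$, $k\in\mathbb N$, \emph{windows}, and denote their
union by $I$. A property holds \emph{eventually}, or \emph{for late $t$}, if it
holds on all but finitely many windows. Internal functions have the same
\emph{germ} if they eventually agree.

\begin{defn}
A \emph{Hardy field} is here a set $\cH$ of germs, containing $t$ and the
constants in $\sR$, such that
\begin{enumerate}
\item each definable condition on finitely many germs is eventually true or
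eventually false;
\item $\cH$ is closed under definable functions;
\item each germ is eventually $C^1$, with derivative in $\cH$.
\end{enumerate}
\end{defn}

By definable choice, $\cH$ is an elementary extension of $\R_{\exp}$ in which
truth means eventual truth. Thus o-minimal geometry is available over $\cH$.

\begin{lemma}[tube]\label{lem:tube}
There are a Hardy field $\cH$, germs $a,b\in\cH^M$ and a positive
$\eta\in\cH$ such that $a<\gamma<b$ eventually, every late $t$ has a later
$t'\in I$ with $b(t)<a(t')$, and $\eta$ has infinite integral on every window.
\end{lemma}

\begin{proof}
\emph{Step 1: towers of logarithms.} Let $(c_r)$ be either $(t_r)$ or a
component of $(\gamma(t_r))$. Put $c^0=c$, $Q_0=\Q$ and
$Q_n=\Q\cap(-1/n,1+1/n)$. Suppose that $(c^n_r)_{r\in Q_n}$ is increasing and
indiscernible. The inequality $c^n_{r''}-c^n_{r'}\ge c^n_{r'}-c^n_r$ holds for
all $r<r'<r''$ or for none. Accordingly, set
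\[
(\delta_n,\alpha_n)=\big(1,\,c^n_{-1/(n+1)}\big)\qquad\text{or}\qquad
(\delta_n,\alpha_n)=\big(-1,\,c^n_{1+1/(n+1)}\big).
\]
On $Q_{n+1}$ the quantity $|c^n_r-\alpha_n|$ is monotone and changes by a
factor at least $2$ between any two indices. By density, this factor is
infinite. Hence $c^{n+1}_r=\delta_n\log|c^n_r-\alpha_n|$ is increasing and
indiscernible, with infinite gaps.

For $y\in[c_0,c_1]$ define
\[
y_0=y,\qquad E_n=\delta_n(y_n-\alpha_n),\qquad y_{n+1}=\delta_n\log E_n,\qquad
\partial_n=d/dy_n ,
\]
so that $\partial_{n+1}=E_n\partial_n$. For $n\ge1$ we have
\begin{equation}\label{eq:tower}
E_n\text{ is infinite},\qquad E_{n+1}\le\log E_n .
\end{equation}
The first assertion holds because $c^n$ has infinite gaps, which also shows
that $c^{n+1}$ has constant sign. By the choice of $\alpha_{n+1}$, the number
$|c^{n+1}_r-\alpha_{n+1}|$ is bounded both by a gap of $c^{n+1}$ ending at $r$
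and by one starting at $r$. One of these is less than $|c^{n+1}_r|$. So
$E_{n+1}\le|y_{n+1}|=\log E_n$ at $y=c_0$ and $y=c_1$. Both sides are affine in
$y_{n+1}$, and \eqref{eq:tower} follows.

\emph{Step 2: a clock.} There is an internal smooth function $\theta$ on
$[c_0,c_1]$, with positive derivative, such that, putting
$\varphi_n=-\log\partial_n\theta$,
\begin{equation}\label{eq:clock}
|\theta(c_{r_k})-k|\le\tfrac12\quad(k\ge0),\qquad
|\partial_n^j\varphi_n|\le1\quad(n,j\ge1).
\end{equation}
By saturation it suffices to meet the conditions with $k,n,j<K$. Let
$L(z)=1/(1+e^{-z})$ and
\[
\theta=-\tfrac12+\sum_{k=0}^KL(y_K-c^K_{r_k}).
\]
Then $\theta(c_{r_k})$ is infinitely close to $k$. Since
$|L^{(j+1)}|\le C_jL'$, all $\partial_K^j\varphi_K$ with $j\ge1$ are finite.
Moreover,
\begin{equation}\label{eq:phi}
\varphi_n=\log E_n+\varphi_{n+1},\qquad
\partial_n\varphi_n=E_n^{-1}(\delta_n+\partial_{n+1}\varphi_{n+1}),\qquad
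\partial_{n+1}E_n^{-1}=-\delta_nE_n^{-1}.
\end{equation}
By downward induction, $\partial_n^j\varphi_n$ is $E_n^{-j}$ times a finite
quantity for $1\le n<K$, and so it is infinitesimal.

\emph{Step 3: logarithmic derivatives.} Let a dot denote $d/d\theta$, so that
$\dot y_n=e^{\varphi_n}$. Define $\lambda_0=E_0$ and
$\lambda_{j+1}=\dot\lambda_j/\lambda_j$. Let $\cS_n$ be the class of functions
which are everywhere infinitesimal, together with all their iterated
derivatives by the operators $\partial_m$, $m\ge n$.

For $n\ge1$ we have $\partial_n\varphi_n\in\cS_{n+1}$. Indeed, let $\cA$ be
the real algebra generated by the $E_m^{\pm1}$, $m>n$, and the
$\partial_{n+1}^j\varphi_{n+1}$, $j\ge1$. The space $E_n^{-1}\cA$ contains
$\partial_n\varphi_n$ and is stable under $\partial_m$ for $m>n$. Its elements
are infinitesimal by \eqref{eq:tower} and \eqref{eq:clock}.

It follows that $\lambda_j=\delta_{j-1}\dot y_jw_j$ for $j\ge1$, with
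$w_j-1\in\cS_{j+1}$. This is an induction based on
\[
w_1=1,\qquad w_{j+1}=1+\delta_j\,\partial_{j+1}(\varphi_{j+1}+\log w_j).
\]
In particular $\lambda_j\ne0$ and $\log|\lambda_j|=\varphi_j+O(1)$ for
$j\ge1$.

Integrating $|\partial_{n+1}\varphi_{n+1}|\le1$ from the endpoint where
$E_{n+1}$ is smallest gives $\varphi_{n+1}=\const+O(E_{n+1})$, with a constant
in $\sR$. Hence $\varphi_n=\const+O(\log E_n)$ for $n\ge1$. Also,
$\log E_p=\const\pm E_{p+1}$. So if $\beta_p$ is the first non-zero term of a
finite sequence of integers, \eqref{eq:phi} yields
\begin{equation}\label{eq:mono}
\log\Big|\prod_j\lambda_j^{\beta_j}\Big|
=\const\pm\beta_pE_{p+1}+O(\log E_{p+1}).
\end{equation}

\emph{Step 4: several towers.} Make this construction $2M+1$ times, using the
components of $\gamma(t_r)$ for $i=1,\dots,M$, the times $t_r$ for $i=M+1$,
and the components again for $i=M+2,\dots,2M+1$. For finite $z\ge0$ set
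\[
(a,t,b)=\big(\theta_i^{-1}(z+4i)\big)_{1\le i\le2M+1}.
\]
For $z\in[k,k+1]$, the $i$th entry lies between the terms of its sequence with
indices $r_{k+4i-1}$ and $r_{k+4i+2}$. These ranges of indices are disjoint
and increase with $i$. So $a$ and $b$, as functions of $t$, satisfy the
required inequalities. We take $\eta=1/E_0$ from the time tower.

Let $E,\widetilde E$ be functions of the form $E_n$ from towers $i<i'$, and
write $E(r)$ for the value at the term of index $r$. By indiscernibility, the
truth of $E(r)\le\widetilde E(r')$ is the same for all $0<r<r'<1$. Moving $r$
changes $E(r)$ by an infinite factor, so $E(r)/\widetilde E(r')$ is always
infinite or always infinitesimal. By monotonicity the same holds for
$E/\widetilde E$ as a function of $z$. Likewise, for a constant $C\ne0$, the
ratio $E/C$ is eventually infinite or eventually infinitesimal.

Consider a non-zero polynomial over $\sR$ in the $\lambda_j$ of all the
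towers. By \eqref{eq:mono} and the preceding paragraph, the ratio of any two
of its terms is eventually infinite or infinitesimal. The polynomial is
therefore eventually nowhere zero. These polynomials form a ring which
contains $a,t,b$ and is stable under $d/dz$, since
$\dot\lambda_j=\lambda_j\lambda_{j+1}$. Its fraction field $\cH_0$ is a field
of smooth germs in $t$, stable under $d/dt$, with constants $\sR$.

\emph{Step 5: definable conditions.} Let $h\in\cH_0^m$, let $S\subset\R^m$ be
definable, and take $k$ from Lemma~\ref{lem:kho}. The polynomials of degree at
most $k$ in $t,h,\dots,h^{(k)}$ span a space of germs with a finite basis
$g_1,\dots,g_\nu$ over $\sR$. The Wronskians of $g_1,\dots,g_j$, $j\le\nu$,
are non-zero in $\cH_0$, hence nowhere zero on a tail of $I$. By the
generalized Rolle theorem, every non-trivial combination of the $g_j$ has fewer
than $\nu$ zeros there. Lemma~\ref{lem:kho} now bounds the number of
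components of $\{t:h(t)\in{}^*S\}$ by one standard integer on all subintervals
of a tail. So this condition is eventually true or eventually false.

Let $\cH$ consist of the germs $\phi(h)$ with $\phi$ definable and $h$ a tuple
from $\cH_0$. It satisfies (1) and (2). The tuple $h$ eventually lies in one
$C^1$ cell on which $\phi$ is $C^1$, and the chain rule gives (3).
\end{proof}

For $m<\bar m$ in $\cH$, the corresponding \emph{band} is
$\Omega=\{(t,v):t\text{ late},\ m(t)<v<\bar m(t)\}$.

\begin{lemma}\label{lem:ode}
Let $\Psi$ be definable over $\cH$ and $C^1$ on a band $\Omega$. An internal
solution of $w'=\Psi(t,w)$ which stays in $\Omega$ for all late $t$ belongs to
a Hardy field containing $\cH$.
\end{lemma}

\begin{proof}
Let $g\in\cH$. We claim that $w-g$ eventually has constant sign, and we may
assume $m<g<\bar m$. If $g'-\Psi(t,g)$ is zero in $\cH$, this follows from
uniqueness of solutions. Otherwise $(w-g)'$ has the same strict sign at all
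late zeros of $w-g$, so there is at most one such zero. By o-minimality of
$\cH$, every condition on $w$ definable over $\cH$ is then eventually true or
eventually false. Conclude as at the end of Step 5.
\end{proof}

\section{Barriers and connections inside the tube}\label{sec:barriers}

Let $\cT=\{s\in\cH^M:\tau(s)=t,\ a\le s\le b\}$. A \emph{section} is a point
of $\cT$, or of the set defined by the same conditions in a larger Hardy field.
The derivatives of its components eventually have constant sign, so
Lemma~\ref{lem:tube} shows that
\begin{equation}\label{eq:sections}
\text{every section }s\text{ eventually satisfies }s'>0
\text{, and is thus a path.}
\end{equation}

A set $Z\subset\cT$ defined with parameters $h$ from $\cH$ has fibers
$Z_t\subset\sR^M$, defined with parameters $h(t)$. We write $\widehat Z$ for
their union over late $t$. Fiberwise closedness and continuity become joint
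closedness and continuity after a finite definable partition of the parameter
space \cite[Chapter 6, \S2]{vdD}, and $h(t)$ eventually stays in one part. So
if $Z'$ is relatively closed in $Z$, then $\widehat{Z'}$ is relatively closed
in $\widehat Z$. Likewise, a continuous definable function on $Z$ induces a
continuous function on $\widehat Z$.

\begin{lemma}[barriers]\label{lem:barrier}
Let $Z\subset\cT$ be closed and $G:Z\to\cH$ continuous, both definable. There
are levels $m_0<\dots<m_p$ in $\cH$, including any prescribed finite set, with
$m_0\le G<m_p$, such that each band between consecutive levels carries $C^1$
functions $\Psi_+\le\Psi_-$ with the following properties.
\begin{enumerate}
\item[(a)] The maximal solution of $v'=\Psi_\pm(t,v)$ through a late point of
the band lives on an interval $(t^-,t^+)$ with endpoints in $I$, and $t^-$ is
as late as we wish if the point is late enough. For $\Psi_+$ it runs from the
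upper edge to the lower edge, and for $\Psi_-$ from the lower to the upper.
\item[(b)] Let $v$ be such a solution, $t\in(t^-,t^+)$, and $s\in Z_t$ with
$G(s)\le v(t)$. For $\Psi_+$, some path $[t,t^+]\to\widehat Z$ starts at $s$
and satisfies $G\le v$. For $\Psi_-$, some path $[t^-,t]\to\widehat Z$ ends at
$s$ and satisfies $G\le v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decompose the defining set of $Z$, in the variables $(h,s)$, into $C^1$ cells
on which $G$ is $C^1$. Cells project submersively onto their bases. So this
splits $\widehat Z$ into finitely many $C^1$ manifolds, whose tangent spaces
are definable in terms of $(h,h',s)$. A \emph{velocity} at $s$ is a vector
$u>0$ tangent to the manifold containing $s$, with $\tau(u)=1$. Every late
point has a velocity. Otherwise definable choice would give a section made of
points with no velocity, whereas its derivative is one by \eqref{eq:sections}.

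With $s$ ranging over $Z_t\cap\{G=v\}$ and $u$ over the velocities at $s$, put
\[
\Psi_+(t,v)=\sup_s\inf_u dG(u),\qquad \Psi_-(t,v)=\inf_s\sup_u dG(u).
\]
For every $w$ in a Hardy field containing $\cH$, we eventually have
\begin{equation}\label{eq:slope}
\Psi_+(t,w)\le w'\le\Psi_-(t,w).
\end{equation}
Indeed, if the first inequality failed, we could choose a section $s$ with
$G(s)=w$ and $\inf_udG(u)>w'$. But $s'$ is a velocity and $dG(s')=w'$. The
second inequality is proved in the same way.

By cell decomposition, choose the levels so that on each band $(m,\bar m)$ each
of $\Psi_\pm$ is either $C^1$ or identically $+\infty$ or $-\infty$. By
\eqref{eq:slope}, the only possible infinite cases are $\Psi_\pm\equiv\mp\infty$.
In such a case we replace $\Psi_\pm$ by
\[
m'+\rho\,(\bar m-m)'\mp\eta\,(\bar m-m),\qquad \rho=\frac{v-m}{\bar m-m}.
\]
A Hardy field germ $\rho$ with values in $(0,1)$ satisfies $|\rho'|\le\eta$,
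because $\eta$ has infinite integral on each window. So \eqref{eq:slope}
remains true for $w$ in the band. By definable choice, it gives
$\Psi_+\le\Psi_-$ on the whole band.

We prove (a) and (b) for $\Psi_+$. For $\Psi_-$, reverse the signs of the
perturbations and of the slope inequalities, and construct the paths backwards.

No solution stays in the band on a tail of $I$. If one did, continuous
dependence and saturation would give $\varepsilon>0$ such that a solution of
$w'=\Psi_+(t,w)-\varepsilon$ also does. By Lemma~\ref{lem:ode}, this
contradicts \eqref{eq:slope}. Applying saturation to the initial value, we find
for each late $t'$ a time $t''\in I$ such that no solution stays in the band on
$[t',t'']$. This proves the assertions on $t^\pm$. At each of these two times
the solution converges to an edge.

By o-minimality, $\Psi_+-m'$ has constant sign on a strip $m<v<\tilde m$ with
$\tilde m\in\cH$. By saturation, this strip eventually contains $m+\varepsilon$
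for some constant $\varepsilon>0$. Then \eqref{eq:slope} shows that
$\Psi_+\le m'$ on the strip, so no solution issues from the lower edge.
Similarly $\Psi_+\le\bar m'$ on a strip below $\bar m$, so no solution ends on
the upper edge. This proves (a).

For (b), fix $t'\in(t,t^+)$. For small $\varepsilon>0$, let $v_\varepsilon$
solve $v_\varepsilon'=\Psi_++\varepsilon$ on $[t,t']$, with
$v_\varepsilon(t)=v(t)$. The part of $\widehat Z$ over $[t,t']$ where
$G\le v_\varepsilon$ is compact. From each of its points before time $t'$
there issues a short path inside it: follow any velocity if $G<v_\varepsilon$,
and one with $dG(u)<v_\varepsilon'$ if $G=v_\varepsilon$. By Ascoli's theorem
there is a longest such path from $s$, and it must reach time $t'$. Let
$\varepsilon\to0$ and then $t'\to t^+$.
\end{proof}

\begin{lemma}[connections]\label{lem:connect}
Let $Y\subset\cT$ be closed, definable and definably connected, and let
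$\sigma\in Y$. Every late point of $\widehat Y$ is joined by a path in
$\widehat Y$ to some $\sigma(t)$, $t\in I$. Given $t'\in I$, every sufficiently
late point of $\widehat Y$ is reached by such a path from some $\sigma(t)$
with $t\ge t'$.
\end{lemma}

\begin{proof}
Let $Z\subset Y$ be closed and definable, with $\dim Z>0$. Triangulate $Z$ and
let $G$ be piecewise linear with distinct values at the vertices. With the
levels of Lemma~\ref{lem:barrier}, the closed set
$Z'=G^{-1}\{m_0,\dots,m_p\}$ has smaller dimension. A late point
$s\in\widehat Z\setminus\widehat{Z'}$ has $(\tau(s),G(s))$ in a band. The two
paths given by (b) for the solutions through this point reach the lower edge or
pass below it, so both meet $\widehat{Z'}$. Iterating from $Z=Y$, we obtain
both assertions with a finite subset of $Y$ in place of $\sigma$.

By \eqref{eq:sections}, it remains to pass from one given point of $Y$ to
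another at arbitrarily late times. Join them by a definable arc $Z\subset Y$,
with a definable homeomorphism $G:Z\to[0,1]$ equal to $1$ at the first point
and $0$ at the second. Apply Lemma~\ref{lem:barrier} with $0$ and $1$ among the
levels, and let $\zeta_j=G^{-1}(m_j)$ for $m_j\in[0,1]$. Take an arbitrarily
late solution $v$ running from $m_{j+1}$ to $m_j$. Apply (b) at the point of
$Z_t$ where $G=v(t)$, and let $t\downarrow t^-$. A limit path starts at
$\zeta_{j+1}(t^-)$ and meets $\zeta_j$. Concatenate these paths, following the
sections $\zeta_j$ in between.
\end{proof}

\section{Optimal control problems with arbitrary time horizons}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Write $f=F\circ\gamma$. Apply Lemma~\ref{lem:barrier} to $Z=D\cap\cT$ and
$G=F$, including enough levels for $F$ to be trivial, in the sense of Hardt,
between consecutive ones. Let $m$ be the highest level such that $f\ge m$
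eventually, and let $\bar m$ be the next one. Then $f<\bar m$ at arbitrarily
late times.

\emph{Step 1: contact times.} For a late $t$ with $f(t)<\bar m(t)$, define a
function $\Lambda_t$ as follows. It follows the solution for $\Psi_-$ to the
left of $(t,f(t))$ and the solution for $\Psi_+$ to the right, until they reach
$m$. It equals $m$ outside the resulting compact interval, called its base. If
$f(t)=m(t)$, let $\Lambda_t=m$, with base $\{t\}$. Where $\Lambda_t>m$, its
slope lies between $\Psi_+$ and $\Psi_-$. The comparison principle thus gives,
for $t'$ in the base,
\[
f(t')\le\Lambda_t(t')\quad\Longrightarrow\quad\Lambda_{t'}\le\Lambda_t .
\]
This also holds for late $t'$ outside the base, since then $\Lambda_{t'}=m$.

Fix such a time $t^0$, with base $J$, and put
$C_t=\{t'\in J:f(t')\le\Lambda_t(t')\}$ for $t=t^0$ and for $t\in C_{t^0}$.
These sets are compact, $t\in C_t$, and $t'\in C_t$ implies
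$C_{t'}\subset C_t$. By Zorn's lemma, one of them, $C_q$, is minimal. If
$t'\in C_q$, then $q\in C_{t'}$, so $\Lambda_{t'}=\Lambda_q$ and
$f(t')=\Lambda_q(t')$. Therefore $\Lambda_q\le f$ on $J$, and outside $J$ we
have $\Lambda_q=m\le f$. We call $q$ a \emph{contact time}. By
Lemma~\ref{lem:barrier}(a), there are arbitrarily late contact times.

\emph{Step 2: choice of a component.} The set $Z\cap\{F<\bar m\}$ has finitely
many definably connected components. Choose one, $U$, such that
$\gamma(q)\in\widehat U$ for arbitrarily late contact times $q$. By triviality,
$U_t\cap\{F\le v\}$ is a non-empty compact connected set for
$m(t)<v<\bar m(t)$. So is the decreasing intersection $U_t\cap\{F\le m(t)\}$.
Thus $Y=U\cap\{F\le m\}$ is non-empty, closed and definably connected. Let
$\sigma\in Y$ minimize $F$ on $Y$, and hence on $U$. Note that a path in
$\widehat Z\cap\{F<\bar m\}$ which meets $\widehat U$ stays in $\widehat U$.

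\emph{Step 3: the competitor.} Take late contact times $q<q'$ with
$\gamma(q),\gamma(q')\in\widehat U$. Lemma~\ref{lem:barrier}(b) gives a path
from $\gamma(q)$ to $\widehat Y$ with $F\le\Lambda_q$, and a path from
$\widehat Y$ to $\gamma(q')$ with $F\le\Lambda_{q'}$. If $q'$ is late enough,
Lemma~\ref{lem:connect} joins them inside $\widehat Y$ by a path which follows
$\sigma$ during a whole window $W$. The concatenation $\xi$ satisfies
$F\circ\xi\le f$ and $F\circ\xi<\bar m$ on $[q,q']$.

By efficiency, $F\circ\xi=f$. So $\gamma$ stays in $\widehat U$ on $[q,q']$,
and $\gamma(t)$ minimizes $F$ on $U_t$ for $t\in W$. Now $U_t$ is open in
$Z_t$ and $a<\gamma<b$. Hence $\gamma(t)$ is a local minimizer of $F$ on $D_t$
for all $t\in W$. This makes $W$ simple, a contradiction.
\end{proof}

From now on all objects are standard.

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
We use induction on $M$, the case $M=1$ being trivial. By
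Proposition~\ref{prop:key} and Lemma~\ref{lem:count}, the domain of $\gamma$
splits into boundedly many simple intervals. Concatenations of boundedly many
members of a definable family form a definable family, so it suffices to treat
one such interval.

If $\gamma_i\equiv c$, delete the $i$th coordinate and shift time by $c$. We
obtain an efficient path for a slice of $(D,F)$. These slices form a definable
family in $\R^{M-1}$, and the induction hypothesis applies. Otherwise
$F(\gamma(t))\in V_t$ in the interior. By cell decomposition, off boundedly
many times the set $\{(t,v):v\in V_t\}$ is a bounded union of disjoint
continuous graphs over intervals, all from one definable family. Between those
times the continuous function $F\circ\gamma$ follows a single graph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Controls correspond to paths from the origin through
$\gamma(t)=\int_0^tu$. By commutativity $x(t)=\Phi(\gamma(t))$, where
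$\Phi(s)=e^{s_1A_1}\cdots e^{s_MA_M}x_0$. The real Jordan form shows that the
exponential is definable on the set of matrices with real spectrum. Hence
\[
D=\{s\ge0:\Phi(s)\in X\},\qquad F(s)=\ell(\tau(s),\Phi(s))
\]
form a definable family of pairs, parametrized by $(A_1,\dots,A_M,x_0)$. A
finite value is attained, by Ascoli's theorem and Fatou's lemma. Any optimal
path $\gamma$ is efficient by (A3). Put $f=F\circ\gamma$.

The paths $\xi:[0,T)\to D$ with $F\circ\xi=f$ form a non-empty set, compact for
locally uniform convergence. On this set minimize $\int_0^Te^{-t}\xi_1\,dt$.
Among the minimizers, minimize $\int_0^Te^{-t}\xi_2\,dt$, and so on. Let $\xi$
be the resulting optimal path, and let $J\subset[0,T)$ be a compact interval.

By Theorem~\ref{thm:paths}, $f|_J$ belongs to a fixed definable family. Hence
so does the closed set $D^0=\{s\in D:\tau(s)\in J,\ F(s)=f(\tau(s))\}$. The
path $\xi|_J$ is efficient for $(D^0,s_1)$, so $\xi_1|_J$ belongs to a fixed
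definable family. Next, $\xi|_J$ is efficient for the function $s_2$ on
$D^0\cap\{s_1=\xi_1(\tau(s))\}$, and so on. After $M$ steps, $\xi|_J$ belongs
to a definable family which depends only on $M,d,X,\ell$.

Call a time regular if, near it, $\xi$ is analytic and all $\xi_i'$ and
$\xi_i''$ have constant sign, possibly zero. By analytic cell decomposition,
the interior of $J$ contains fewer than $N$ irregular times, where $N$ depends
only on that family. Since $J$ is arbitrary, the same holds for $(0,T)$. So
$u=\xi'$ has at most $N$ arcs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
Only the last assertion needs proof. If $u_i,u_j>0$ on an arc, then small
compactly supported smooth variations of $\gamma_i$, compensated in $\gamma_j$,
are admissible. Hence $\partial F/\partial s_i=\partial F/\partial s_j$ along
the arc, and $\partial F/\partial s_i=x^\top A_ix$.
\end{proof}

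\section{Applications and examples}\label{sec:examples}

\subsection{Increasing horizons}
Assume (A1)--(A3) and a finite infinite-horizon value. Let $T_k\to\infty$, and
choose optimal controls $u^k$ on $[0,T_k)$ with at most $N$ arcs. Their total
variations are uniformly bounded. By Helly's theorem, along a subsequence the
junction times converge in $[0,\infty]$ and $u^k$ converges almost everywhere
to a control $u$, whose components are monotone between the limiting times.
Fatou's lemma gives $J_\infty(u)\le\liminf J_{T_k}(u^k)\le\inf J_\infty$. Thus
the limit passage of \cite{DF} can always be performed with a bounded pattern.

\subsection{The role of the assumptions}

\begin{example}[non-commuting modes]
Fuller's problem, with $|y''|\le1$ and running cost $y^2$, has the form
\eqref{eq:P} in the state $(y,y',1)$, with two nilpotent modes. Its non-trivial
infinite-horizon optimal controls switch infinitely often \cite{ZB}.
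\end{example}

\begin{example}[non-real spectra]
Let $A_k=\left(\begin{smallmatrix}-1&-2k\\ k/2&-1\end{smallmatrix}\right)$ for
$k=1,2$, with $x_0=(1,0)$, $T=\infty$ and the cost of
Corollary~\ref{cor:quad}. The modes commute, and
$|x|^2=e^{-2t}(5+3\cos2\vartheta)/8$, where $\vartheta'=u_1+2u_2$. Suppose that
an optimal control has an unbounded arc. If both modes are active on it, the
first variation gives $\sin2\vartheta\equiv0$, which is impossible since
$\vartheta'\ge1$. If only one is active, one-sided variations of $\vartheta'$
show that $\int_t^\infty e^{-2r}\sin2\vartheta(r)\,dr$ does not change sign on
the arc. But this integral is $e^{-2t}$ times a non-zero sinusoid. So no
optimal control has finitely many arcs.
\end{example}

\begin{example}[a cost depending on the control]
Let $y'\in\mathbb C$ range over the triangle whose vertices are the cube roots
of unity, with $y(0)=0$. In the state $(y,1)\in\R^3$ this is a system with three
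commuting nilpotent modes. Minimize
\[
\int_0^{1/20}\big(|y|^2-t^2\operatorname{Im}(\bar yy')\big)\,dt .
\]
Adding $t^4/4$ would make the integrand non-negative. Minimizers exist because
the cost is affine in the control. We show that none has an arc starting at
$0$.

If a mode is inactive on such an arc, then $|y(t)|\ge t/2$ there. There is a
first $t_1>0$ with $|y(t_1)|=2t_1^2$, since otherwise the cost would exceed
that of $y\equiv0$. The cost up to $t_1$ is at least $2t_1^5/5$. Waiting at the
origin and then moving radially to $y(t_1)$ at speed $1/2$ costs
$16t_1^6/3$, which is smaller.

If all modes are active, the Euler--Lagrange equation reads
$(ty)'=\mathrm i\,t^{-2}(ty)$. So $|ty|$ is constant, and $y\equiv0$ on the
arc. Inserting a counterclockwise circle of radius $r$ through the origin at a
time $t>0$ changes the cost by $-2\pi t^2r^2+O(r^3)$, which is negative for
small $r$.
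\end{example}

\section{Conclusions}

For commuting modes with real spectra, and for state costs and constraints
definable in $\R_{\exp}$, a finite value is always attained by a control with
boundedly many arcs, whatever the horizon. The argument is by contradiction and
gives no estimate of $N$. The growth of $N(d,M)$ for the quadratic cost is not
determined here.

\appendix
\section{A Khovanskii bound along a curve}

\begin{lemma}\label{lem:kho}
For every definable $S\subset\R^m$ there is $k$ with the following property.
Let $J$ be a bounded open interval and $h:J\to\R^m$ be smooth. Suppose that
every real polynomial of degree at most $k$ in $t,h,\dots,h^{(k)}$ either
vanishes identically or has at most $\nu$ zeros on $J$. Then the number of
components of $\{t:h(t)\in S\}$ is bounded in terms of $S$ and $\nu$.
\end{lemma}

\begin{proof}
Consider polynomials in $t$, finitely many derivatives of $h$, $y\in\R^n$ and
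$e^{y_1},\dots,e^{y_q}$. Their \emph{format} consists of $m,n,q$, the degree
and the order. We claim that, if $k$ is large in terms of the format, a system
of $n+1$ such equations has a number of non-singular zeros in $J\times\R^n$
bounded in terms of the format and $\nu$.

Let $q=0$. By Tarski's theorem, the set of times of non-singular zeros is
described by the signs of boundedly many polynomials as in the hypothesis. It
is countable, so it lies among the zeros of those which do not vanish
identically. At each such time the non-singular zeros are isolated points of a
real algebraic set of bounded degree. This proves the claim for $q=0$.

For $q>0$, replace $e^{y_q}$ by a new variable $z$, obtaining a system
$P(t,y,z)=0$. Fix finitely many non-singular zeros of the original system.
After adding a small generic constant to $P$, they persist and
$\Gamma=\{P=0\}$ is a smooth curve. They are transversal zeros of
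$ze^{-y_q}-1$ on $\Gamma$. The derivative of this function along the tangent
field formed by the maximal minors of $dP$ is $e^{-y_q}Q$, where $Q$ involves
$q-1$ exponentials. Between consecutive chosen zeros on $\Gamma$, the function
$Q$ takes both signs. So their number is at most the number of non-singular
zeros of $(P,Q-\varepsilon)$, for small generic $\varepsilon$, plus the number
of non-compact components of $\Gamma$. If $J=(\alpha,\beta)$, the function
\[
\Pi=|y|^2+z^2+\frac1{(t-\alpha)(\beta-t)}
\]
is proper. Any finitely many non-compact components therefore meet
$\{\Pi=R\}$ transversally for a large generic $R$. After clearing the
denominator, both numbers are bounded by induction. The claim follows.

By Wilkie's theorem \cite{Wil},
$S=\{x:\exists y\in\R^q\ P(x,y,e^{y_1},\dots,e^{y_q})=0\}$ for one polynomial
$P$. It suffices to bound the number of components of the zero set $\Sigma$ of
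$P(h(t),y,e^y)$. Suppose that there are at least $L$, and omit $z$ from $\Pi$.
For large $R$, the set $\Sigma\cap\{\Pi\le R\}$ splits into $L$ disjoint
compact sets, each meeting $\{\Pi<R-1\}$. For small $\varepsilon$, the set
$\{P^2/\varepsilon+\Pi\le R\}$ lies in the union of disjoint neighborhoods of
them. After a small generic linear perturbation, $P^2/\varepsilon+\Pi$ thus has
$L$ non-degenerate local minima. The claim, applied to its gradient with
denominators cleared, bounds $L$.
\end{proof}

\end{document}
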